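# Bosonic Quantum Consensus Without a Preferred Observable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantum gossip leaves every node of a network holding the average of the initial one-node states, but cannot increase purity. Purifying consensus dynamics reach the symmetric subspace, but are designed to conserve one chosen observable. This paper determines how far the two goals are compatible for $m\ge d$ systems of dimension $d$. Prescribed clusters of nodes can be made Bose-symmetric, with every node holding the exact average for every input, if and only if no cluster has more than $m/(d-1)$ nodes. For larger clusters the least depolarization is found exactly. If errors of any form are allowed, the least diamond-norm error for the whole network is $\lfloor (d-1)^2/4\rfloor/m+O(m^{-2})$ at fixed $d$. These optima are over arbitrary channels. If clusters may form by themselves, randomized dynamics on any connected graph produce at most $d$ of them using pairwise interactions and classical labels, or at most $d-1$ using also one $d$-body interaction. The results also give the optimal state-independent shrinking factor for broadcasting mixed qudits, and the sharp inclusion of extendible states among Bose-extendible ones.

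## I. Introduction

A state of many identical systems can be symmetric in two senses. It may commute with all permutations, or it may be supported on vectors that all permutations leave fixed. The second, bosonic, sense is much stronger: it confines the state to a space whose dimension is polynomial in the number of systems. Both senses arise as targets of quantum consensus.

The gossip algorithm of Mazzarella, Sarlette and Ticozzi [1] reaches the first kind of symmetry, and averages every local observable at once. Ticozzi [2] observed that it cannot improve purity, and introduced dynamics that reach the symmetric subspace. These are built from the eigenspaces of one observable, whose average they conserve. A natural question, which does not appear to have been raised, is then: *must a network know which observable it is averaging in order to reach a bosonic consensus?* For qubits it need not. In higher dimension there is an obstruction, which is quantified here in three ways.

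The first result is dynamical. Gossip is supplemented with classical labels, so that the network splits into Bose-symmetric clusters while all averages are conserved. For $m\ge d$, the least possible number of clusters is $d-1$. If every step conserves the average, reaching this number requires a $d$-body interaction.

The second result concerns a partition fixed in advance. The optimal depolarization of the average is computed for every partition, and depends only on the largest cluster. The third result concerns a single cluster and errors of any form. It gives upper and lower bounds that agree asymptotically in $m$, and exactly under a divisibility condition.

The closest earlier results lie outside the consensus literature. Li, Huang, Ruan and Zeng [3] proved that symmetric and bosonic extendibility coincide when the extended system is a qubit. They gave a qutrit counterexample and left higher dimensions open. Dang and Fan [4] found the optimal state-independent shrinking factor for broadcasting mixed qubits. Corollaries 1 and 2 extend both results, sharply, to all dimensions. Random purification [5] followed by Werner's cloner [6] has recently been shown to be asymptotically optimal for cloning mixed states with high global fidelity [7]. For one-node marginals, Corollary 1 shows that a $d$-dimensional purifying system is not optimal. Random swap tests have been used for Schur sampling [8]; here their outcomes drive a relabelling of the nodes.

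Section II fixes the definitions and recalls the required representation theory. Section III contains the constructions and the proofs of optimality, and Section IV illustrates them on qutrits. Three lemmas are proved in the appendices.

## II. Background

### A. Bosonic Consensus States

The network has $m$ nodes, each with Hilbert space $\mathcal H=\mathbb C^d$, $d\ge2$. Throughout,
$$s=\min\{m,d-1\}.$$
Let $F_{ij}$ swap nodes $i,j$, and put $\Pi^\pm_{ij}=(I\pm F_{ij})/2$. For a set $C$ of nodes, $P_C$ projects onto the vectors that are symmetric in $C$, and $X^C=\sum_{i\in C}X^{(i)}$ for an operator $X$ on $\mathcal H$.

**Definition 1 (BC).** A state $\rho$ is in *bosonic consensus* on $C$ if $P_C\rho=\rho$.

This is a basis-free relative of the single-measurement consensus of [1,2]. Two nodes measured in a common Haar-random basis agree with probability $(1+\langle F_{ij}\rangle)/(d+1)$, and BC means that this is maximal for each pair in $C$.

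For $i\notin C$, coset decomposition gives
$$\Big(I+\sum_{j\in C}F_{ij}\Big)P_C=(|C|+1)\,P_{C\cup\{i\}}. \tag{1}$$
In particular $\sum_{j\in C}F_{ij}\ge-1$ on the range of $P_C$.

### B. Averaging All Observables

For any number of nodes, let $\mathcal A(\rho)=\bar\rho$ be the mean of the one-node reduced states. A channel $\mathcal E$ *conserves the average* if $\mathcal A\circ\mathcal E=\mathcal A$.

**Definition 2 (Gain).** A channel has *gain* $\eta$ if, for every input $\rho$, each output node has reduced state $\eta\bar\rho+(1-\eta)I/d$.

By linearity, these properties persist when the input is entangled with a reference system. So does the property of always producing BC on a given cluster.

### C. Permutation Sectors

The following facts are standard [9,10]. The *content* of a box of a Young diagram is its column minus its row, and $\mathrm{ct}(\lambda)$ is the sum of the contents of $\lambda$.

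**(F1)** One has $\mathcal H^{\otimes m}=\bigoplus_\lambda V_\lambda\otimes[\lambda]$, over diagrams with $m$ boxes and at most $d$ rows. Collective operators act on $V_\lambda$, and permutations act on $[\lambda]$. The operator $\sum_{i<j}F_{ij}$ equals $\mathrm{ct}(\lambda)$ on the component $\lambda$. The sum $\mathcal K_r$ of the components with at most $r$ rows is the common kernel of the antisymmetrizers on $r+1$ nodes.

**(F2)** The space $[\lambda]$ has an orthonormal basis indexed by standard tableaux. In it, $\sum_{j<i}F_{ij}$ is diagonal, with eigenvalue the content $\gamma_i$ of the box containing $i$. The swap $F_{i,i+1}$ has diagonal entry $1/(\gamma_{i+1}-\gamma_i)$, and otherwise only connects a tableau to the one with $i,i+1$ exchanged.

**(F3)** By Pieri's rules, $V_\lambda\otimes\mathrm{Sym}^n\mathcal H$ contains $V_\kappa$ exactly when $\kappa$ adds $n$ boxes to $\lambda$ in distinct columns (a horizontal strip). For $V_\lambda\otimes\bigwedge^n\mathcal H$, the boxes lie in distinct rows. If stacking $\lambda$ on top of $\nu$ gives a diagram $\kappa$ with at most $d$ rows, then $V_\kappa\subseteq V_\lambda\otimes V_\nu$.

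By (F1) and the pigeonhole principle, a vector that is symmetric in each of $r$ clusters covering the network lies in $\mathcal K_r$. By (F2), after renumbering the nodes,
$$\sum_{j\in C}F_{ij}\ge 1-r\quad\text{on }\mathcal K_r,\qquad i\notin C. \tag{2}$$

## III. New Results

### A. Preliminary observations

The Dicke-preparing map of [2] replaces the singlet of two qubits by the triplet $(|01\rangle+|10\rangle)/\sqrt2$. Both states have average $I/2$. Since collective operators commute with the swap test, this map conserves the average of *every* observable.

For $d\ge3$, antisymmetric states carry information about the average. The next lemma detects this with a reference system. Its case $k=d-1$, $q=1$ is the witness behind the extendibility threshold of Werner states [11]. Rectangular diagrams were also used for lower bounds in [12].

**Lemma 1.** *Let $1\le k\le s$ and $1\le q\le m/k$ be integers, and put $a=d-k$. Let $R$ consist of $aq$ further qudits, restricted to the component of the rectangle with $a$ rows of length $q$. For a node $j$, put $h_j=\sum_{i\in R}F_{ij}$. Then:*

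1. *The eigenvalues of $h_j$ are $q$ and $-a$.*
2. *Some state of $R$ and the $m$ nodes has $\langle\sum_jh_j\rangle=-kaq$.*
3. *Every state in BC on $C$ has $\langle\sum_{j\in C}h_j\rangle\ge-aq$.*
4. *If $q=1$, then $\sum_jh_j\ge-ka$ for any number of nodes.*

*Proof.* The boxes that can be added to the rectangle $\nu$ have contents $q$ and $-a$, so (F2) gives item 1. Item 3 is (1), summed over $i\in R$.

On a component $V_\kappa\subseteq V_\lambda\otimes V_\nu$, (F1) gives
$$\sum_jh_j=\mathrm{ct}(\kappa)-\mathrm{ct}(\lambda)-\mathrm{ct}(\nu).$$
For item 2, take $\lambda$ with $m$ boxes in $k$ rows, each of length at least $q$, and stack it on $\nu$. Each of the $aq$ boxes of $\nu$ moves down by $k$ rows, so the value is $-kaq$.

For item 4, $\kappa$ adds $a$ boxes in distinct rows among the first $d$. Their contents sum to at least $-\sum_{i=k}^{d-1}i=-ka-\binom a2$, while $\mathrm{ct}(\nu)=-\binom a2$. ∎

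### B. Symmetrizing dynamics for self-organized clusters

Give each node a classical label $c_i\in\{1,\dots,r\}$. The nodes with label $\alpha$ form the *class* $C_\alpha$, which may be empty. When an edge $\{i,j\}$ of the interaction graph is selected, the following *edge map* is applied:

- If $c_i\ne c_j$, then with probability $1/2$ the nodes exchange both their qudits and their labels.
- If $c_i=c_j$, then $F_{ij}$ is measured. On outcome $-1$, both labels are redrawn uniformly and independently.

If the labels are ignored, both cases act as the gossip step $\rho\mapsto(\rho+F_{ij}\rho F_{ij})/2$.

When $m\ge d$, fix a set $\mathcal N$ of $d$ nodes. Let $|\mathrm{det}\rangle$ be their totally antisymmetric state, and $\Delta$ its projector. The *reset map* leaves the labels unchanged and acts as
$$\rho\mapsto(I-\Delta)\rho(I-\Delta)+\mathrm{Tr}_{\mathcal N}(\Delta\rho)\otimes\frac1d\sum_{e=1}^d|e\cdots e\rangle\langle e\cdots e|.$$
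It conserves the average, because $X^{\mathcal N}\Delta=(\mathrm{Tr}X)\Delta$.

**Theorem 1.** *Let the graph be connected. Let the maps be selected independently at each step, with fixed positive probabilities. Assume either*

*(a) $r\ge\min\{m,d\}$, and only edge maps are used; or*

*(b) $m\ge d$, $r=d-1$, and the reset map is used as well.*

*Then, from any initial state and labels, the expected state converges exponentially to the set of labelled states that are in BC on every class. The reduced state of each node, averaged over the labels, converges to the initial average $\bar\rho$.*

*For $m\ge d$, the resources are minimal in the following sense.*

*(c) No procedure that conserves the average always ends with a partition, even a random one, into at most $d-2$ clusters in BC.*

*(d) With $r=d-1$, convergence from every initial state is impossible if, for each value of the labels, every step applies an average-conserving operation to fewer than $d$ qudits.*

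*Proof.* Let $\mathcal T_c$ be the space of vectors symmetric in every class of the labelling $c$, and put $\mathcal T=\bigoplus_c\mathcal T_c$. The Kraus operators of the dynamics have the form $K\otimes|c'\rangle\langle c|$. Here $K$ is proportional to $I$, $F_{ij}$, $\Pi_{ij}^\pm$, $I-\Delta$ or $|e\cdots e\rangle\langle\mathrm{det}|$. They all leave $\mathcal T$ invariant.

Fix a nonzero vector with definite labels. Let $W=\bigoplus_cW_c$ be the smallest subspace that contains it and is invariant under the Kraus operators. The main step is to prove $W\cap\mathcal T\neq0$.

The space $W$ is invariant under exchanging the qudits and labels across an edge. For equal labels, this follows from $F_{ij}=\Pi^+_{ij}-\Pi^-_{ij}$, since the redraw may return the old labels. By connectivity, $W$ is invariant under all joint permutations of qudits and labels. Therefore:

- If $c_i=c_j$, for adjacent nodes or not, then $\Pi^-_{ij}W_c\subseteq W_{c'}$ whenever $c'$ agrees with $c$ outside $\{i,j\}$.
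- $P_CW_c\subseteq W_c$ for every class $C$ of $c$.
- In case (b), $|1\cdots1\rangle\langle\mathrm{det}|$, acting on any $d$ nodes, preserves $W_c$.

Some $W_c$ meets $\mathcal K_r$ nontrivially. In case (a), $\mathcal K_r$ is the whole space. In case (b), apply the operators $|1\cdots1\rangle\langle\mathrm{det}|$ for as long as one of them gives a nonzero result. Each application adds $d-1$ factors equal to $|1\rangle$, so the process stops. By (F1), the last nonzero vector lies in $\mathcal K_{d-1}$.

Call $(v,c)$ *admissible* if $0\ne v\in W_c\cap\mathcal K_r$ and $v$ is symmetric in each of $C_1,\dots,C_{r-1}$. Such pairs exist. Indeed, choose $0\neq v\in W_c\cap\mathcal K_r$ with $C_r$ as large as possible. If $\Pi^-_{ij}v\ne0$ for two nodes of another class, then $i$ could be moved into $C_r$.

Now choose an admissible pair with $C_r$ as small as possible. Suppose that $w=\Pi^-_{ij}v\neq0$ for some $i,j\in C_r$. For each $\alpha<r$, the vector $P_{C_\alpha\cup\{i\}}w$ must vanish. Otherwise it would be admissible for the labelling that moves $i$ into $C_\alpha$. By (1), $\sum_{l\in C_\alpha}F_{il}w=-w$. Hence
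$$\Big(F_{ij}+\sum_{\alpha<r}\sum_{l\in C_\alpha}F_{il}\Big)w=-rw,$$
which contradicts (2). So $v\in\mathcal T_c$.

Let $\mathcal E$ be the mean one-step channel and $\Pi$ the projector onto $\mathcal T$. The operators $(\mathcal E^\dagger)^t(\Pi)$ are nondecreasing in $t$ and block diagonal in the labels. By the previous step, their kernels have trivial intersection. Thus $(\mathcal E^\dagger)^T(\Pi)\ge\delta I$ for some $T$ and $\delta>0$. The operator $(\mathcal E^\dagger)^T(I-\Pi)$ is supported on $\mathcal T^\perp$, so it is at most $(1-\delta)(I-\Pi)$. This proves exponential convergence.

An edge map replaces two reduced states by their mean. The reset map acts as the identity on $\mathcal T$, so its effect decays exponentially. The reduced states therefore obey a classical gossip recursion on a connected graph, with a vanishing perturbation that conserves their sum. They converge to $\bar\rho$.

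For (c), use Lemma 1 with $k=d-1$ and $q=1$. The expectation of $\sum_jh_j$ is conserved, and it equals $-(d-1)$ on some input. On an output with $r$ clusters in BC, it is at least $-r$.

For (d), Lemma 2 in Appendix A shows that every Kraus operator is a linear combination of permutations. A state supported on $\mathcal K_{d-1}^\perp\ne0$ therefore stays there. On the other hand, $\mathcal T_c\subseteq\mathcal K_{d-1}$. ∎

### C. Average consensus on prescribed clusters

The classes in Theorem 1 are random, and a node need not hold $\bar\rho$ once the labels are read. A fixed partition removes both features. The number $M$ of output nodes will be arbitrary; consensus is the case $M=m$. The construction uses three operations.

**Condensation.** There is an average-conserving channel that outputs a classical partition into $s$ possibly empty classes, each in BC. For $m<d$, use singletons. Otherwise, take a limit point of the powers of $\mathcal E$ in Theorem 1(b), with fixed initial labels.

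**Growth.** Suppose the $s$ classes have sizes $n_\alpha$ with sum $\ell$. Choose $\alpha$ with probability $(n_\alpha+d)/(\ell+ds)$. Add one node to that class with Werner's cloner [6],
$$\sigma\mapsto\frac1{n_\alpha+d}\sum_{e=1}^d b_e^\dagger\sigma b_e,$$
where the $b_e$ are bosonic annihilation operators. For traceless $X$ and $\hat X=\sum_{e,f} X_{ef}b_e^\dagger b_f$, the commutation relations give $\sum_eb_e\hat Xb_e^\dagger=(n_\alpha+d+1)\hat X$ on $n_\alpha$ particles. The cloner thus multiplies $\langle X^{C_\alpha}\rangle$ by $1+1/(n_\alpha+d)$. Averaging over $\alpha$, the network total is multiplied by $1+1/(\ell+ds)$.

Growing from $m$ to $L$ nodes therefore multiplies the traceless part of the average by
$$\frac mL\cdot\frac{L+ds}{m+ds}. \tag{3}$$

**Transfer.** Two clusters in BC, of sizes $n_1\ge n_2+2$, can be turned into clusters in BC of sizes $n_1-1$ and $n_2+1$. The average is conserved. Moreover, if all their nodes had the same reduced state, they still do. This is Lemma 3 in Appendix B.

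**Theorem 2.** *Fix a partition of $M$ output nodes whose largest cluster has $n$ nodes, and put $L=\max\{m,M,sn\}$. Among channels on $m$ input nodes whose output is always in BC on every cluster, the largest gain is*
$$\eta^*=\frac{m\,(L+ds)}{L\,(m+ds)}. \tag{4}$$
*In particular, for $M=m$, the exact average can be delivered to every node if and only if $n\le m/s$. For a single cluster of $m$ nodes, $\eta^*=(m+d)/(m+ds)$.*

*Proof.* Take the state of Lemma 1 with $k=s$ and $q=1$. After a channel of gain $\eta$, every output node has
$$\langle h_j\rangle=-\eta\,\frac{sa}m+(1-\eta)\frac ad .$$
By item 3, applied to the largest cluster, this is at least $-a/n$. By item 4, it is at least $-sa/M$. A pure input $|\psi\rangle^{\otimes m}$ also shows that $\eta\le1$. Together these inequalities give $\eta(1+ds/m)\le1+ds/L$, that is, $\eta\le\eta^*$.

To attain the bound, condense and then grow to $L$ nodes. By (3), the average is now $\tau=\eta^*\bar\rho+(1-\eta^*)I/d$. Write $L=gn+u$ with $0\le u<n$, so that $g\ge s$. Proceed as follows.

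1. Apply transfers until the $s$ class sizes differ by at most one. Each class then has at least $n$ nodes.
2. Choose a class with probability proportional to its size, and detach $u$ of its nodes as a separate cluster. Each detached node has reduced state $\tau$. Hence the remaining $gn$ nodes have average $\tau$.
3. Add $g-s$ empty classes to the remaining ones. Apply transfers until each of these $g$ classes has exactly $n$ nodes.
4. Permute these $g$ clusters uniformly at random, and discard the classical records.

The cluster sizes are now $(n,\dots,n,u)$, and every node has reduced state $\tau$.

Append $L-M$ singletons to the target partition. Its parts are at most $n$ and sum to $L$, so it is majorized by $(n,\dots,n,u)$. By Muirhead's lemma [13], it is obtained, up to order and zero entries, by repeatedly moving one unit from an entry to another that is smaller by at least two. Perform these transfers and discard the extra singletons. Every node still has reduced state $\tau$. ∎

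**Corollary 1.** *Let $M\ge m$. Consider channels that turn $\tau^{\otimes m}$ into $M$ nodes, each with reduced state $\eta\tau+(1-\eta)I/d$, for every mixed state $\tau$ and with $\eta$ independent of $\tau$. The largest possible $\eta$ is*
$$\frac{m(M+ds)}{M(m+ds)}.$$

*Proof.* The operators $\tau^{\otimes m}$ span the permutation-invariant operators. Such a channel, preceded by a uniformly random permutation, therefore has gain $\eta$. Apply Theorem 2 with $n=1$. ∎

For $d=2$ this is the result of [4]. Purifying with a $d$-dimensional system and then cloning gives $d^2$ in place of $ds$, which is strictly worse when $M>m$.

### D. Consensus with the smallest error

Depolarization is only one possible distortion of the average. To allow all others, define
$$\varepsilon(m,n)=\min_{\mathcal E}\tfrac12\|\mathcal A\circ\mathcal E-\mathcal A\|_\diamond .$$
The minimum is over channels from $m$ nodes to a single cluster of $n$ nodes in BC. By Theorem 2, $\varepsilon(m,n)=0$ when $n\le m/s$.

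**Theorem 3.** *For $n>m/s$,*
$$\max_{1\le k\le s}\frac{\frac km-\frac1n}{\frac1{\lfloor m/k\rfloor}+\frac1{d-k}}\ \le\ \varepsilon(m,n)\ \le\ \max_{1\le k\le s}\frac{\frac km-\frac1n}{\frac km+\frac1{d-k}}. \tag{5}$$
*The bounds coincide whenever a maximizer on the right divides $m$. For fixed $d$,*
$$\varepsilon(m,m)=\frac{\lfloor(d-1)^2/4\rfloor}{m}+O(m^{-2}).$$

*Proof.* Use Lemma 1 with $q=\lfloor m/k\rfloor$, and write $h$ for $h_j$ regarded as an operator on $R\otimes\mathcal H$. On the input of item 2, the channel $\mathcal A$ gives $\langle h\rangle=-kaq/m$. By item 3, $\mathcal A\circ\mathcal E$ gives $\langle h\rangle\ge-aq/n$. The spectrum of $h$ has width $q+a$. The two outputs are therefore at trace distance at least
$$\frac{aq\,(k/m-1/n)}{q+a},$$
which is the lower bound.

Let $\epsilon$ be the right side of (5). Then $0<\epsilon<1$ and
$$\frac1n-(1-\epsilon)\frac km+\frac\epsilon{d-k}\ge0\qquad(1\le k\le s). \tag{6}$$
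Condense and discard the labels, so that the state is supported on $\mathcal K_s$. Measure $\lambda$ and discard $[\lambda]$. By (F1), the average is still determined by the state of $V_\lambda$, and it is unchanged. Now apply the channel of Lemma 4 in Appendix C.

The resulting channel satisfies $\mathcal A\circ\mathcal E=(1-\epsilon)\mathcal A+\epsilon\Psi$ for some channel $\Psi$. This proves the upper bound.

For $n=m$, both bounds equal $\max_k(k-1)(d-k)/m+O(m^{-2})$. For $d=2$ the error is zero. ∎

Let $R$ be any finite-dimensional system. A state on $R\otimes\mathcal H$ is *$m$-extendible* if it equals $(\mathrm{id}_R\otimes\mathcal A)(\rho)$ for a state $\rho$ of $R$ and $m$ nodes. It is *Bose $m$-extendible* if $\rho$ can be chosen in BC on the $m$ nodes.

**Corollary 2.** *(a) All $m$-extendible states, for all $R$, are Bose $n$-extendible if and only if $n\le m/s$.*

*(b) Every $m$-extendible state is within trace distance*
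$$\frac{\lfloor d^2/4\rfloor}{m+\lfloor d^2/4\rfloor}$$
*of a separable state. If $\lfloor d/2\rfloor$ divides $m$, this distance is attained for a suitable $R$.*

*Proof.* For (a), apply Theorem 2 to an extension. The converse follows from items 2 and 3 of Lemma 1 with $k=s$.

For (b), the right side of (5) is at most $\max_k k(d-k)/(m+k(d-k))$, which is at most the stated value. Apply Theorem 3 to an extension and let $n\to\infty$. A limit point of the approximating states is extendible to all orders, hence separable [14].

Conversely, take $k=\lfloor d/2\rfloor$ and $q=m/k$ in Lemma 1. The resulting $m$-extendible state has $\langle h\rangle=-a$. Separable states have $\langle h\rangle\ge0$, since $h$ is a sum of swaps across the cut. The distance is thus at least $a/(q+a)=ka/(m+ka)$, and $ka=\lfloor d^2/4\rfloor$. ∎

For comparison, purifying the extension [12] and applying the bosonic bound of [15] gives $(d^2-1)/(m+d^2-1)$. Optimal rates that are linear in $d$ hold for two-site marginals of exchangeable states [16]. Part (b) shows that the quadratic dependence on $d$ is necessary when $R$ is unrestricted.

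## IV. A Toy Example

Take two qutrit nodes and a reference qutrit $0$, jointly in the state $|\mathrm{det}\rangle$. Initially $\langle F_{01}\rangle=\langle F_{02}\rangle=-1$. Once the two nodes are in BC, equation (1) forces both expectations to be at least $-1/2$. The error is therefore at least $1/4$. The gain satisfies $-\eta+(1-\eta)/3\ge-1/2$, that is, $\eta\le5/8$. Theorems 2 and 3 show that both bounds are attained. The optimal gain is obtained by keeping one node at random and cloning it.

For four qutrits, (4) and (5) give the following exact values. The last column refers to producing the largest cluster alone.

| Cluster sizes | Best gain | Least error $\varepsilon(4,n)$ |
|---|---|---|
| $(2,2)$ or $(2,1,1)$ | $1$ | $0$ |
| $(3,1)$ | $4/5$ | $1/9$ |
| $(4)$ | $7/10$ | $1/6$ |

Both $(2,2)$ and $(3,1)$ have two clusters, but only the first can hold the exact average at every node. With labels, pairwise interactions reach at most three classes in BC. The reset map on three of the nodes lowers this number to two.

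## V. Conclusions

A network of qubits can reach bosonic consensus while averaging every observable exactly. For $m\ge d\ge3$, exact averaging is possible precisely for prescribed clusters of at most $m/(d-1)$ nodes. Beyond that size, the optimal gain has been found for every partition. For a single cluster, the optimal error has been found asymptotically, and exactly under a divisibility condition.

Three points remain open. The convergence rate in Theorem 1 has not been estimated in terms of the graph. The channels of Theorems 2 and 3 are global, and their cost in local operations has not been studied. Finally, the gap in (5) has not been closed for all $m$.

## Appendix A: Locality Lemma

**Lemma 2.** *If a channel on $k<d$ qudits conserves the average, then each of its Kraus operators is a linear combination of permutations.*

*Proof.* Let $U\subseteq\mathcal H$ be a subspace and $X$ the projector onto $U^\perp$. The positive operator $\sum_iX^{(i)}$ is conserved and has kernel $U^{\otimes k}$. Hence every Kraus operator $K$ preserves $U^{\otimes k}$. For linearly independent $v_1,\dots,v_k$, it follows that
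$$K(v_1\otimes\cdots\otimes v_k)=\sum_{\phi}\beta_\phi(v)\,v_{\phi(1)}\otimes\cdots\otimes v_{\phi(k)},$$
where $\phi$ ranges over all maps from $\{1,\dots,k\}$ to itself.

The coefficients $\beta_\phi$ are unique and holomorphic. The dependent tuples form an algebraic set of codimension $d-k+1\ge2$. By the second Riemann extension theorem, each $\beta_\phi$ is therefore entire. It is invariant under a common rescaling of the $v_i$, so it is constant. Rescaling one $v_i$ at a time shows that $\beta_\phi=0$ unless $\phi$ is a permutation. ∎

## Appendix B: Transfer Lemma

The proof damps coherences between neighbouring sectors. A similar device is used for the weight spaces of qubits in [3].

**Lemma 3.** *Let $n_2\ge0$ and $n_1\ge n_2+2$, and put $\theta=(n_1-n_2-2)/(n_1-n_2)$. There is a channel from $\mathrm{Sym}^{n_1}\mathcal H\otimes\mathrm{Sym}^{n_2}\mathcal H$ to $\mathrm{Sym}^{n_1-1}\mathcal H\otimes\mathrm{Sym}^{n_2+1}\mathcal H$ that, for every $X$, conserves $\langle X^{C_1}+X^{C_2}\rangle$ and multiplies $\langle X^{C_1}-X^{C_2}\rangle$ by $\theta$. In particular, if all input nodes have reduced state $\tau$, so do all output nodes.*

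*Proof.* Decompose under the group $SU(2)$ acting on an auxiliary qubit:
$$\mathrm{Sym}^{n_1+n_2}(\mathcal H\otimes\mathbb C^2)=\bigoplus_J\mathcal M_J\otimes\mathbb C^{2J+1}.$$
The input space is the eigenspace $J_z=\mu$, where $\mu=(n_1-n_2)/2\ge1$. The output space is the eigenspace $J_z=\mu-1$.

The sum $X^{C_1}+X^{C_2}$ is the collective operator of $X\otimes I$, so it acts on the $\mathcal M_J$ alone. The difference is the collective operator of $X\otimes\sigma_z$, so it is the $z$-component of a vector operator. By the Wigner–Eckart theorem, its nonzero blocks at $J_z=\mu$ are of two kinds:

- from $J$ to $J$, the factor $\mu$ times an operator independent of $\mu$;
- between $J$ and $J+1$, the factor $\sqrt{(J+1)^2-\mu^2}$ times an operator independent of $\mu$.

Apply the random isometry $w\otimes|J,\mu\rangle\mapsto\xi_J\,w\otimes|J,\mu-1\rangle$, defined for $J\ge\mu$. Here $\xi_\mu=1$, and the products $\xi_J\xi_{J+1}$ are independent random signs with means
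$$\theta\sqrt{\frac{(J+1)^2-\mu^2}{(J+1)^2-(\mu-1)^2}}\in[0,1].$$
The sum is conserved. Since $\theta=(\mu-1)/\mu$, both kinds of block of the difference are multiplied by $\theta$ on average.

Finally, suppose that every input node has $\langle X\rangle=x$. The output sum and difference are $(n_1+n_2)x$ and $(n_1-n_2-2)x$. By symmetry within the clusters, every output node has $\langle X\rangle=x$. ∎

## Appendix C: Extension Lemma

The interlacing coordinates below, and identity (7), are due to Kerov [17].

**Lemma 4.** *Let $\lambda$ have $m$ boxes and at most $s$ rows, and let $\epsilon\in[0,1]$ satisfy (6). There is a channel from $V_\lambda$ to $n$ nodes in BC whose one-node marginal is $(1-\epsilon)\mathcal A+\epsilon\Phi$, for some channel $\Phi$.*

*Proof.* Attach $n$ columns of height $d$ to the left of $\lambda$. The resulting diagram $\Lambda$ has $\ell=m+nd$ boxes, and $V_\Lambda\cong V_\lambda$ under $SU(d)$. Subtract $n$ from all contents in $\Lambda$, so that the boxes of $\lambda$ keep their contents.

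Let $y_1>\dots>y_t$ be the contents of the removable corners of $\Lambda$. The first $t-1$ corners are those of $\lambda$, and $y_t=-d$. For $i<t$, let $x_i$ be the content of the box that can be added in the row just below corner $i$. Then $y_{i+1}<x_i<y_i$ and $x_i\ge-s$. The row of corner $i$ exceeds the next row by $y_i-x_i$ boxes.

*Marginals.* Let $\Phi_i$ embed $V_\Lambda$ in $V_{\Lambda\setminus i}\otimes\mathcal H$ and discard the first factor, where $\Lambda\setminus i$ is $\Lambda$ without corner $i$. For a state $\omega$ on $[\Lambda]$, let $p_i$ be its weight on the tableaux with $\ell$ in corner $i$. By the branching rule, appending $\omega$ and keeping the last node gives the channel $\sum_ip_i\Phi_i$. In the same way, $\mathcal A=\sum_i\hat p_i\Phi_i$ on $V_\lambda$. Here $\hat p$ comes from the maximally mixed state on $[\lambda]$, and $\hat p_t=0$.

*Constraints.* For $i<t$, put $f_i(p)=\sum_jp_j/(x_i-y_j)$. Add the box of content $x_i$, and extend each tableau by placing the new largest entry in it. By (F2), $f_i(p)$ is then the expectation of the swap of the last two entries.

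For the maximally mixed state on $[\lambda]$, all the swaps $F_{j,m+1}$ have equal expectation, and their sum is $x_i$. Thus
$$f_i(\hat p)=x_i/m. \tag{7}$$
Call $\omega$ *bosonic* if it is in BC on the set $C$ of the last $n$ nodes. For such $\omega$, equation (1) gives
$$1+nf_i(p)=(n+1)\langle P_{C\cup\{\ell+1\}}\rangle\ge0\qquad(i<t). \tag{8}$$

*Sufficiency.* We claim that every probability vector with $1+nf_i(p)\ge0$ for all $i<t$ comes from a bosonic $\omega$. By convexity, it suffices to treat a vertex $p$ of this polytope. Define the monic polynomial
$$Q(z)=\prod_{j=1}^t(z-y_j)\cdot\Big(1+n\sum_{j=1}^t\frac{p_j}{z-y_j}\Big).$$
The map $p\mapsto Q$ is an affine bijection from $\{\sum_jp_j=1\}$ onto the monic polynomials of degree $t$ whose roots sum to $\sum_jy_j-n$.

The constraints say that $(-1)^{i-1}Q(y_i)\ge0$ and $(-1)^iQ(x_i)\ge0$. Hence $Q$ has one root $z_i\in[x_i,y_i]$ for each $i<t$, and one root $z_t\le y_t$. Moreover, $p_i=0$ exactly when $z_i=y_i$, and $1+nf_i(p)=0$ exactly when $z_i=x_i$.

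Suppose that two roots $z_i,z_j$ were interior to their intervals. For small $\delta$, both polynomials $Q\pm\delta\prod_{l\ne i,j}(z-z_l)$ would satisfy all the constraints, which is impossible at a vertex. So all roots but at most one are integers. Since $\sum_i(y_i-z_i)=n$, all of them are integers.

Remove $y_i-z_i$ boxes from the row of corner $i$, for each $i$. They form a horizontal strip of $n$ boxes. By Pieri's rule, $[\Lambda]$ contains a unit vector that is symmetric in $C$ and whose first $\ell-n$ entries fill the remaining diagram. Its weights $p'$ lie in the polytope, by (8).

If $z_i=y_i$, then corner $i$ is not in the strip, so $p_i'=0$. If $z_i=x_i$, then the added box lies directly below a box of the strip. The enlarged strip is not horizontal, so the projection in (8) vanishes and $1+nf_i(p')=0$. Thus every constraint that is tight at the vertex $p$ is tight at $p'$. Hence $p'=p$, and the claim follows.

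*Conclusion.* Take $p_i=(1-\epsilon)\hat p_i$ for $i<t$, and $p_t=\epsilon$. By (7),
$$\frac1n+f_i(p)=\frac1n+(1-\epsilon)\frac{x_i}m+\frac{\epsilon}{x_i+d}.$$
This is positive if $x_i\ge0$. If $x_i=-k$ with $1\le k\le s$, it is nonnegative by (6). Append the corresponding bosonic $\omega$ and keep the nodes of $C$. The one-node marginal is $(1-\epsilon)\mathcal A+\epsilon\Phi_t$. ∎
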